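# Symmetric Recurrent Networks with Parallel Updates Are Not Turing Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite recurrent network with rational weights and saturated-linear activation can simulate any Turing machine. Šíma, Orponen and Antti-Poika (2000) showed that symmetric weights suffice when an external clock is supplied. They left open whether a symmetric network with fully parallel updates can do without the clock. We prove that it cannot. For every symmetric weight matrix and all monotone piecewise-linear activations, the activation pattern departs from period two only a bounded number of times. The bound is independent of the bias and the initial state, and it also holds for divergent trajectories. It follows that halting is decidable for rational networks, and that a fixed network with bounded activations halts in linear time or never. Under the standard input code, no symmetric network computes parity, even with real weights and unlimited time. Finally, classifiers built on a fixed symmetric network run for $T$ steps have VC dimension logarithmic in $T$, whereas directed networks attain linear growth.

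## 1 Introduction

Recurrent networks can compute by iteration, and symmetric weights make that iteration descend an energy. Energy descent alone does not prevent universal computation. A convergent analog trajectory may visit infinitely many states, and it could store a tape in ever smaller deviations from its limit. This possibility was pointed out and left unresolved in [2]; see also the survey [3]. It raises three questions. Can the activation pattern of a symmetric network keep changing? Is halting decidable? And how much expressive power do further iterations provide?

We answer the first question with a bound on pattern changes, and derive the other two answers from it. The proof divides time into rounds in which every activation threshold is crossed. After removing linear modes that no threshold detects, each round requires motion comparable to the size of the state. Slow drift cannot supply this motion round after round, because the trajectory would have to return to its slowest regime. Large steps must therefore recur. Their number is limited by the energy near the origin and by an almost monotone norm ratio far from it.

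**Contributions.**

1. We prove bounded switching for arbitrary symmetric weights, uniformly over biases and initial states. Neither convexity of the energy nor convergence is assumed.
2. We prove that halting is decidable, which answers the question of [2] negatively. We also obtain a linear halting-time bound and an obstruction that holds for real weights.
3. We prove a VC bound logarithmic in the number of iterations, and show that its order is optimal.

**Relation to prior work.** Universality of directed networks is due to Siegelmann and Sontag [1], and has recently been proved for iterated ReLU networks of width four [7]. The closest results for symmetric networks are convergence to cycles of length at most two [4, 5] and universality with a clock [2]. Networks whose size grows with the input can simulate space-bounded machines [6]. Identification results for first-order methods [8, 9] concern iterations that converge to a solution; constant-step drift regimes appear in [8].

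Several tools are borrowed. The two-step energy comes from [4, 5]. Monotone norm ratios underlie nonlinear power methods [10], and normalized energies drive the proof of the gradient conjecture [11]. Observability is used to study switching in [12]. For convex polyhedral gradient flows, decreasing speed bounds the number of regime changes [13]; our drift argument replaces this property in the nonconvex setting. The dominant-root argument [14], the sign-counting bound [15], and tent-map lower bounds [16, 17] are standard.

## 2 Symmetric Networks and Standing Assumptions

A network with $n$ neurons, weight matrix $W$ and bias $b$ evolves from $x_0\in\mathbb R^n$ by
$$
u_{t+1}=Wx_t+b,\qquad x_{t+1,i}=\sigma_i(u_{t+1,i}).\tag{1}
$$

**Standing assumptions.**

- **A1. Symmetry.** $W=W^\top$.
- **A2. Activations.** Each $\sigma_i$ is continuous, nondecreasing and piecewise affine, with finitely many pieces.

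Two further assumptions are used where indicated.

- **R1. Rational data.** Weights, biases and the affine pieces of the activations are rational.
- **R2. Saturation.** Each $\sigma_i$ is bounded.

The analog Hopfield networks of [2] use $\sigma_i(u)=\min(1,\max(0,u))$. Assumption A2 also covers ReLU, leaky ReLU and soft thresholding.

**Definition 1 (Patterns and switches).** Cut the real line at the points where $\sigma_i$ changes slope, assigning each such point to the piece on its left. The *pattern* $\pi_t$ records the piece containing $u_{t,i}$ for every $i$. A time $t\ge1$ is a *switch* if $\pi_{t+2}\ne\pi_t$.

**Definition 2 (Halting).** A *halting set* is a finite Boolean combination of affine halfspaces in $\mathbb R^n$. A trajectory *halts* if it enters this set.

This includes the conventions that a designated neuron becomes positive, that it reaches one, or that the state becomes an exact fixed point.

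| Result | Assumptions | Proof |
|---|---|---|
| Theorem 1, Corollary 1 | A1, A2 | Appendix A |
| Theorem 2, Corollary 2 | A1, A2, R1 | Appendix B |
| Theorem 3 | A1, A2, R1, R2 | Appendix B |
| Theorem 4 | A1, A2 | Appendix B |
| Theorem 5 | A1, A2 | Appendix C |

## 3 Bounded Switching

**Theorem 1 (Bounded switching).** Assume A1 and A2. There is a number $N$, depending only on $W$ and on the slopes of the activations, such that for every bias and every initial state the trajectory (1) has at most $N$ switches.

**Corollary 1 (Polynomially many regions).** For fixed $W$ and activations, the space of pairs $(x_0,b)$ splits into $O(T^N)$ convex regions on each of which $x_T$ is affine. Each region is defined by at most $2nT$ affine inequalities.

**Remark 1 (Scope).** Theorem 1 extends to directed weights satisfying detailed balance, $p_iW_{ik}=p_kW_{ki}$ with all $p_i>0$. Rescaling neuron $i$ by $\sqrt{p_i}$ makes such weights symmetric. It also covers alternating updates of the two sides of a bipartite network, since the updated values occur within a parallel trajectory.

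## 4 Computational Consequences

### 4.1 Rational weights

**Theorem 2 (Decidability).** There is an algorithm that takes a network satisfying A1, A2 and R1, a rational initial state, and a rational halting set, and decides whether the trajectory halts.

**Corollary 2 (No universality without a clock).** No computable assignment of such a network, initial state and halting set to each Turing machine and input preserves halting. In particular, no finite analog Hopfield network with rational weights and fully parallel updates is Turing universal.

**Theorem 3 (Linear time or never).** Fix a network satisfying A1, A2, R1 and R2, and fix a rational halting set. From a rational initial state of bit size $q$, all switches occur by time $O(q)$. If the trajectory halts, it does so by time $O(q)$. Halting can therefore be decided with $O(q^2)$ bit operations.

Theorem 3 also applies after a word has been fed in one bit per step, because the resulting state has bit size linear in the word length.

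### 4.2 Real weights

The standard code of a binary word [1] is $\delta(w)=\sum_k(2w_k+1)4^{-k}$.

**Theorem 4 (Prefix obstruction).** Assume A1 and A2, and let $(x_0,b)$ be an affine function of $\delta(w)$. Fix finitely many halting sets. There is a word $w_0$ such that the trajectories of all words beginning with $w_0$ visit each of these sets at exactly the same times. In particular, the network cannot recognize parity, regardless of running time.

## 5 Statistical Consequences

**Definition 3 (Iterated classifiers).** Fix $W$ and the activations. The class $\mathcal H_{T,d}$ consists of the classifiers
$$
\xi\in\mathbb R^d\ \longmapsto\ \mathbf 1[\langle c,x_T\rangle>c_0],
$$
where $(x_0,b)$ is an affine function of $\xi$. This affine function, $c$ and $c_0$ are trainable.

**Theorem 5 (Logarithmic capacity).** Let $T\ge2$ and $d\ge1$.

1. Under A1 and A2, $\operatorname{VCdim}(\mathcal H_{T,d})\le Cd\log T$, where $C$ depends only on $W$ and the activations.
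2. Some two-neuron network satisfying A1 and A2 has $\operatorname{VCdim}(\mathcal H_{T,d})\ge d\lfloor\log_2T\rfloor$.
3. Some two-neuron ReLU network with nonsymmetric weights has $\operatorname{VCdim}(\mathcal H_{T,d})\ge dT$.

## 6 Discussion

Under A1 and A2, every computation consists of boundedly many regimes, each alternating two affine maps. Symmetry therefore restricts the dynamics at every scale, including the vanishing scales about which convergence theorems say nothing.

The constant $N$ is obtained partly by compactness and is not explicit. We do not prove that it can be bounded in terms of network size alone, which is why Theorem 5 keeps $W$ fixed. Smooth activations, continuous time, and update schedules other than those above are outside the scope of the results.

## Appendix overview

Appendix A contains the switching argument. Appendices B and C use only its conclusions, Theorem 1 and Corollary 1.

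## A Proofs for Section 3: rounds, energy and drift

**Proof traceability.** Theorem 1 reduces to Proposition 1, which follows from Lemmas 1–3. Corollary 1 is proved last.

### A.1 Box systems

A *box system* consists of a symmetric matrix $W\in\mathbb R^{n\times n}$ and, for each parity $j\in\mathbb Z/2$, a bias $b_j$ and a product $\Omega_j$ of nonempty closed intervals. An object indexed by a parity may also be indexed by any integer of that parity. A trajectory satisfies
$$
z_t=P_{\Omega_t}u_t,\qquad u_{t+1}=Wz_t+b_{t+1}\qquad(t\ge0),
$$
where $P$ denotes Euclidean projection.

A coordinate $(j,i)$ is *constant* if its interval is a point, *linear* if its interval is $\mathbb R$, and *gated* otherwise. A *threshold* is a finite endpoint $h$ of the interval of a gated coordinate $(j,i)$. Its *status* at a time $t\equiv j$ records whether $u_{t,i}>h$. Let $I_t$ list the statuses at time $t$. A switch is a time with $I_{t+2}\ne I_t$.

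**Proposition 1.** For each symmetric $W$, the number of switches is bounded uniformly over all trajectories of all box systems with matrix $W$.

*Proof of Theorem 1.* Let $\Lambda_{ik}$ be the closed pieces on which $\sigma_i$ has positive slope $a_{ik}$. For suitable constants $\bar x_i$,
$$
\sigma_i(u)=\bar x_i+\sum_k a_{ik}P_{\Lambda_{ik}}u .
$$
Let $A$ be the matrix whose only nonzero entries are $A_{i,(i,k)}=\sqrt{a_{ik}}$, and put $\Omega=\prod_{i,k}\sqrt{a_{ik}}\,\Lambda_{ik}$. For $t\ge1$, the vector $z_t=P_\Omega(A^\top u_t)$ satisfies $x_t=\bar x+Az_t$. Hence
$$
A^\top u_{t+1}=A^\top WA\,z_t+A^\top(W\bar x+b).
$$
This is a box system with matrix $A^\top WA$. Every change of slope borders a piece of positive slope, so the statuses determine $\pi_t$. Proposition 1 applies. ∎

### A.2 Rounds and normalization

We prove Proposition 1 by induction on the number $m$ of thresholds. The case $m=0$ is trivial. Let $m\ge1$, and let $N'$ be a bound for systems with fewer thresholds.

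Suppose a threshold has constant status on some time interval. If the inputs stay on its inner side, move that endpoint to infinity. If they stay on its outer side, shrink the coordinate's interval to that endpoint. The trajectory and its switches within the time interval are unchanged, so there are at most $N'$ such switches.

Starting at time zero, repeatedly take the shortest interval $J=[a,e]$ such that every threshold has both statuses during $[a+1,e]$. Call these consecutive intervals *rounds*. By minimality, each round contains at most $N'+4$ switches. If the construction stops, the remaining times contain at most $N'+1$ switches. It therefore suffices to bound the number of rounds.

Each coordinate interval is a point, a nondegenerate bounded interval, one of two kinds of half-line, or the whole line. There are finitely many assignments of these types, so fix one. Below, positive constants $c,C$ and implied constants depend only on $W$, these types and $N'$. We make three normalizations, none of which changes a status.

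*Constant coordinates.* Absorb their contribution into the biases and delete them. Let $E_j$ be the space of remaining coordinates of parity $j$. Write $M$ for either of the two induced maps $E_j\to E_{j+1}$. These maps are adjoint to each other, and $u_{t+1}=Mz_t+b_{t+1}$.

*Hidden modes.* Call a pair of subspaces $(U_0,U_1)$ *hidden* if each $U_j\subseteq E_j$ is supported on linear coordinates and $MU_j\subseteq U_{j+1}$. Sums of hidden pairs are hidden, so there is a largest one. Let $E'_j$ be its orthogonal complement in $E_j$. Adjointness gives $ME'_j\subseteq E'_{j+1}$.

Project all $u_t,z_t,b_j$ onto these complements. Only linear coordinates change, and $u_t$ and $z_t$ change by the same vector. The result is therefore still a trajectory, and we may assume $u_t,z_t,b_t\in E'_t$.

*Translation.* Collect the biases and thresholds in a vector $\vartheta\in E'_0\times E'_1\times\mathbb R^m$. For $p\in E'_0\times E'_1$, define
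$$
\Gamma p=\big(p_0-Mp_1,\ p_1-Mp_0,\ (p_{j,i})\big),
$$
with one entry $p_{j,i}$ for each threshold of $(j,i)$. Translating $u_t,z_t,\Omega_t$ by $-p_t$ replaces $\vartheta$ by $\vartheta-\Gamma p$. We may thus assume that $\vartheta$ is orthogonal to the range of $\Gamma$.

If $\Gamma p=0$, then $(\mathbb Rp_0,\mathbb Rp_1)$ is hidden, so $p=0$. With $\theta=|\vartheta|$, it follows that
$$
|\vartheta-\Gamma p|\ge c(\theta+|p|).\tag{2}
$$

Set $d_t=z_{t+2}-z_t$ and $\ell(J)=\sum_{t\in J}|d_t|$. Let $Z_t$ be the pair $z_t,z_{t+1}$, ordered by parity. Note that
$$
u_{t+3}-u_{t+1}=Md_t.\tag{3}
$$

**Lemma 1 (Every round moves the state).** For every round $J$ and every $t\in J$, we have $\ell(J)>0$ and
$$
\theta+|z_t|+|z_{t+1}|+|z_{t+2}|\le C\ell(J).
$$

*Proof.* Write $J=[a,e]$ and $\ell=\ell(J)$. Statuses change in $[a+1,e]$, so (3) gives $\ell>0$.

A threshold $h$ of $(j,i)$ lies between two inputs to that coordinate during $[a+1,e]$. By (3), $|u_{t',i}-h|\le C\ell$ for all $t'\equiv j$ in $[a+1,e+2]$. Projection is nonexpansive and fixes $h$, so also $|z_{t',i}-h|\le C\ell$. Since $z_{t'}$ and $u_{t'}$ agree on linear coordinates, $|z_{t'}-u_{t'}|\le C\ell$.

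The components of $\vartheta-\Gamma Z_t$ are
$$
u_{t+1}-z_{t+1},\qquad u_{t+2}-z_{t+2}+d_t,
$$
together with numbers of the form $h-z_{t+1,i}$ or $h-z_{t+2,i}+d_{t,i}$. All are $O(\ell)$. Now use (2) and $|z_{t+2}|\le|z_t|+\ell$. ∎

### A.3 Energy

For $y\in E_0\times E_1$, put
$$
Q(y)=\tfrac12|y_0|^2+\tfrac12|y_1|^2-\langle y_0,My_1\rangle-\langle b_0,y_0\rangle-\langle b_1,y_1\rangle,
$$
and let $H_t=Q(Z_t)$. With $z_{t+1}$ fixed, $Q$ is $1$-strongly convex in its other argument, and $z_{t+2}$ minimizes it over $\Omega_t$. Thus
$$
H_t-H_{t+1}\ge\tfrac12|d_t|^2.\tag{4}
$$

Call a coordinate with endpoints $l<r$, possibly infinite, *free* at time $t$ if $l<u_{t,i}\le r$. Let $D_t$ project onto the free coordinates. Then $z_t=D_tu_t+f_t$, where $f_t$ holds threshold values in the other coordinates. Both $D_t$ and $f_t$ are determined by $I_t$, and $|f_t|\le\theta$. In particular,
$$
z_{t+1}=D_{t+1}Mz_t+O(\theta).\tag{5}
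$$
Substituting
$$
\langle z_{t+1},u_{t+1}\rangle=|z_{t+1}|^2+\langle f_{t+1},u_{t+1}-f_{t+1}\rangle
$$
into the definition of $H_t$ gives
$$
H_t=\tfrac12\big(|z_t|^2-|z_{t+1}|^2\big)+O\big(\theta(\theta+|z_t|)\big).\tag{6}
$$
Together, (4) and (6) imply
$$
|z_{t+1}|^2\le\langle z_t,z_{t+2}\rangle+C\theta\big(\theta+|z_t|+|z_{t+1}|\big).\tag{7}
$$

A *run* is a maximal interval of non-switch times within a round. Each round has boundedly many runs. Define the positive semidefinite matrix
$$
S_t=D_tMD_{t+1}MD_t .
$$
It takes finitely many possible values, and it is constant over the times of one parity in a run.

### A.4 Rounds far from the origin

When $z_t\ne0$, write
$$
\hat z_t=\frac{z_t}{|z_t|},\qquad \rho_t=\frac{|z_{t+1}|}{|z_t|},\qquad \varepsilon_t=\frac{\theta}{|z_t|}.
$$
Let $\bar\varepsilon>0$ be a sufficiently small constant. If $z_{t+1}\neq0$ and $\varepsilon_{t+1}\le\bar\varepsilon$, then (5) gives $|z_t|\ge c|z_{t+1}|$. Dividing (7) by $|z_t||z_{t+1}|$ then yields
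$$
\rho_t\le\frac{\langle\hat z_t,z_{t+2}\rangle}{|z_{t+1}|}+C_0\varepsilon_{t+1}\le\rho_{t+1}+C_0\varepsilon_{t+1}\tag{8}
$$
for a constant $C_0$. Call a time interval *far* if $z_t\ne0$ on it and the sum of $\varepsilon_t$ over it is at most $\bar\varepsilon$.

**Lemma 2 (Far intervals).** There is a constant $K_1$ such that a far interval contains at most $K_1$ rounds.

*Proof.* We first bound $\rho_t$ from below. Suppose the interval starts at $a$. Define $V_a=E_a$ and $V_{t+1}=D_{t+1}MV_t$. The dimension can drop at most $n$ times, so $D_{t+1}M$ is injective on $V_t$ for some $t\in[a,a+n]$.

Only finitely many such maps and subspaces are possible. Hence $|D_{t+1}My|\ge c|y|$ on $V_t$. By (5), $\operatorname{dist}(z_t,V_t)\le C\theta$, and therefore $\rho_t\ge c-C\bar\varepsilon$. For small $\bar\varepsilon$, (8) gives $\rho_t\ge c/2$ at all times of the interval from $a+n$ on. Also, $\rho_t\le C$ by (5).

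Suppose now that there are far intervals, possibly on different trajectories and with different data $\vartheta$, containing arbitrarily many rounds. On each, the sequence
$$
\rho_t+C_0\sum_{a\le t'\le t}\varepsilon_{t'}
$$
is nondecreasing and uniformly bounded. By pigeonholing, we can choose rounds $J$, starting after $a+n$, with the following property. Over $J$ and the next two times, both $\sum\varepsilon_t$ and the oscillation of $\rho_t$ tend to zero. Along a subsequence, $\rho_t\to\lambda>0$ uniformly on these times.

For $t\in J$, (8) gives
$$
\rho_{t+1}\big(1-\langle\hat z_t,\hat z_{t+2}\rangle\big)\le\rho_{t+1}-\rho_t+C_0\varepsilon_{t+1}=o(1).
$$
Thus, uniformly in $t\in J$,
$$
|\hat z_{t+2}-\hat z_t|=o(1),\qquad z_{t+2}=\lambda^2z_t+o(|z_t|).\tag{9}
$$

Consider the times of one parity in one run, with common matrix $S=S_t$. By (5), $z_{t+2}=Sz_t+O(\theta)$. Let $\Pi$ project orthogonally onto $\ker(S-\lambda^2I)$. By (9), $(S-\lambda^2I)\hat z_t=o(1)$. There are finitely many matrices $S$, so $|\hat z_t-\Pi\hat z_t|=o(1)$ uniformly.

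Moreover, $\Pi z_{t+2}=\lambda^2\Pi z_t+O(\theta)$. The direction of $\Pi z_t$ therefore changes by $O(\varepsilon_t)$ in each double step, and by $o(1)$ over the run. The round has boundedly many runs and switches, and (9) controls the remaining steps. After passing to a further subsequence, there are unit vectors $p_j\in E'_j$ such that $\hat z_t\to p_j$ uniformly over the times $t\in J$ of parity $j$.

Let $h$ be a threshold of a gated coordinate $(j+1,i)$. As $t\equiv j$ ranges over $J$, the quantity $(u_{t+1,i}-h)/|z_t|$ takes a positive value and a nonpositive value. It converges uniformly to $(Mp_j)_i$, so $(Mp_j)_i=0$. Since $|z_{t+1,i}-h|\le|u_{t+1,i}-h|$ and $\lambda>0$, also $p_{j+1,i}=0$.

On linear coordinates, $z_{t+1}=u_{t+1}$ gives $(Mp_j)_i=\lambda p_{j+1,i}$. Hence $(\mathbb Rp_0,\mathbb Rp_1)$ is hidden. This is impossible for unit vectors $p_j\in E'_j$. ∎

### A.5 Drift

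The *colour* of time $t$ is the pair $I_{t+1},I_{t+2}$, ordered by parity. A colour $s$ determines subspaces $F_0,F_1$ of free coordinates and fixes the values of all other coordinates. It thus determines an affine space containing $Z_{t+1}$. Let $Q_s$ be the restriction of $Q$ to this space. Its Hessian has kernel
$$
\mathcal K_s=\{\kappa\in F_0\times F_1:\ P_{F_{j+1}}M\kappa_j=\kappa_{j+1}\text{ for }j=0,1\}.
$$
By adjointness, $\langle\kappa_0,\kappa'_0\rangle=\langle\kappa_1,\kappa'_1\rangle$ for all $\kappa,\kappa'\in\mathcal K_s$.

The projection of $\nabla Q_s$ onto $\mathcal K_s$ is constant. Write it as $-\gamma/2$. We call $\gamma$ the *drift* of $s$, and $v(s)=|\gamma_0|=|\gamma_1|$ its *speed*.

At a time $t$ of colour $s$, the gradient $\nabla Q_s(Z_{t+1})$ is zero in the slot of $z_{t+2}$. In the other slot it equals
$$
D_{t+1}(z_{t+1}-u_{t+3})=-D_{t+1}Md_t .
$$
We draw three conclusions.

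First, the quadratic $Q_s+\frac12\langle\gamma,\cdot\rangle$ has gradient orthogonal to $\mathcal K_s$, so it has a critical value $\eta_s$. Diagonalizing its Hessian, for which there are finitely many possibilities, gives
$$
\big|H_{t+1}+\tfrac12\langle\gamma,Z_{t+1}\rangle-\eta_s\big|\le C|d_t|^2.\tag{10}
$$

Second, suppose $t$ is not a switch. Then $d_t\in F_t$, and for every $\kappa\in\mathcal K_s$,
$$
\langle d_t,\kappa_t\rangle=\langle Md_t,\kappa_{t+1}\rangle=-\langle\nabla Q_s(Z_{t+1}),\kappa\rangle=\langle\gamma_t,\kappa_t\rangle.
$$
The vectors $\kappa_t$ form exactly $\ker(S_t-I)$. Hence $\gamma_t$ is the orthogonal projection of $d_t$ onto that kernel, and
$$
|d_t|\ge v(s).\tag{11}
$$

Third, the colour is constant along a run $G$, and $d_{t+2}=S_td_t$ whenever $t,t+2\in G$. Along each parity, every eigencomponent of $d_t-\gamma_t$ is a geometric sequence. Its ratio belongs to a fixed finite subset of $[0,\infty)\setminus\{1\}$. Summing these sequences gives
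$$
\sum_{t\in G}|d_t-\gamma_t|\le C\max_{t\in G}|d_t|.\tag{12}
$$

**Lemma 3 (Large steps recur).** There are constants $K_0$ and $L$ such that any $K_0$ consecutive rounds include a round $J$ with
$$
\ell(J)\le L\max_{t\in J}|d_t|.\tag{13}
$$

*Proof.* There are at most $\chi=2^m$ colours. Put $K_0=\chi5^\chi$, and suppose that $K_0$ consecutive rounds violate (13). The constants below do not depend on $L$, which will be taken large.

*Step 1: long runs.* Consider one of these rounds, and put $\mu=\max_{t\in J}|d_t|>0$. Writing $v(G)$ for the speed of the colour of a run $G$, (12) gives
$$
L\mu<\ell(J)\le C\mu+\sum_G|G|\,v(G).
$$
For large $L$, some run satisfies $|G|v(G)\ge cL\mu$. Its speed is positive and, by (11), at most $\mu$. Thus $|G|\ge cL$. By (12), some time in $G$ satisfies
$$
|d_t-\gamma_t|\le C\mu/|G|\le v(G),
$$
and hence $|d_t|\le2v(G)$.

At least $5^\chi$ of the rounds have such a run of one common colour $s$. Put $v=v(s)>0$, and call a time *slow* if $|d_t|\le2v$.

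*Step 2: the slowest colour.* Group the rounds into $5^\chi$ consecutive blocks, each containing one of these runs. Every block has a slow time of colour $s$.

Divide the blocks into five equal consecutive groups. If some group has fewer colours among its slow times than the whole interval has, repeat the division inside that group. The number of colours can decrease at most $\chi-1$ times. We therefore obtain consecutive groups $B_1,\dots,B_5$ whose slow times have the same set of colours.

Let $s^*$ have the least speed $v^*$ in this set, and let $\gamma^*$ be its drift. Then $v^*\le v$. Every non-switch time in the five groups satisfies $|d_t|\ge v^*$. For slow times this follows from (11), and for the others from $|d_t|>2v$.

*Step 3: returning to that colour.* Choose slow times $a\in B_1$ and $e\in B_5$ of colour $s^*$. Define
$$
\Delta_t=H_t+\tfrac12\langle\gamma^*,Z_t\rangle .
$$
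By (10), $\Delta_{a+1}-\Delta_{e+1}\le Cv^2$. By (4),
$$
\Delta_t-\Delta_{t+1}\ge\tfrac12|d_t|^2-\tfrac12\langle\gamma_t^*,d_t\rangle
=\tfrac14|d_t-\gamma_t^*|^2+\tfrac14\big(|d_t|^2-(v^*)^2\big).
$$
The last term is nonnegative except at switches, where it is at least $-v^2/4$. There are at most $K_0(N'+4)$ switches in these rounds. Consequently,
$$
\sum_{t=a+1}^{e}|d_t-\gamma_t^*|^2\le Cv^2.\tag{14}
$$
The group $B_3$ contains at least $cL$ times with $|d_t|\ge v$. Thus $cL(v-v^*)^2\le Cv^2$, and $v^*\ge v/2$ for large $L$.

*Step 4: some threshold detects the drift.* Consider the linear map that sends $\kappa\in\mathcal K_{s^*}$ to the gated coordinates of $M\kappa_0$ and $M\kappa_1$. If $\kappa$ lies in its kernel, then $\kappa_{j+1}=M\kappa_j$ is supported on linear coordinates for both $j$. Hence $\kappa_j\in U_j$.

The states and biases lie in the spaces $E'_j$, which $M$ preserves. Therefore $\langle\nabla Q_{s^*}(Z_{a+1}),\kappa\rangle=0$, and $\gamma^*$ is orthogonal to this kernel. Only finitely many such linear maps occur. It follows that some gated coordinate $(j+1,i)$ satisfies
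$$
|(M\gamma_j^*)_i|\ge cv.\tag{15}
$$

Let $h$ be a threshold of this coordinate. Both $B_2$ and $B_4$ contain rounds. Hence there are times $t_1\in B_2$ and $t_2\in B_4$, of parity $j$, such that $h$ lies between $u_{t_r+1,i}$ and $u_{t_r+3,i}$ for $r=1,2$. By (3) and (14), $|u_{t_r+1,i}-h|\le Cv$.

Put $k=(t_2-t_1)/2$. Since $B_3$ lies between these times, $k\ge cL$. Sum (3) over $t=t_1,t_1+2,\dots,t_2-2$. Then (14), (15) and the Cauchy–Schwarz inequality give
$$
ckv\le Cv+C\sqrt k\,v .
$$
This bounds $k$ independently of $L$, a contradiction for large $L$. ∎

### A.6 Counting the rounds

*Proof of Proposition 1.* Suppose that rounds $J_1,\dots,J_K$ exist. At least $\lfloor K/K_0\rfloor$ of them satisfy (13). In each of these, select a time $t$ maximizing $|d_t|$, and put
$$
r_t=\theta+|z_t|+|z_{t+1}|+|z_{t+2}|>0 .
$$
Lemma 1, (4) and (6) give a constant $c_1\in(0,1)$ such that
$$
H_t-H_{t+1}\ge c_1r_t^2,\qquad |H_t|,|H_{t+1}|\le Cr_t^2.\tag{16}
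$$
Let $R$ be a large constant.

First consider the selected times with $r_t\le R\theta$; if there are any, then $\theta>0$. Their intervals $[H_{t+1},H_t]$ have disjoint interiors and length at least $c_1\theta^2$. They all lie in $[-CR^2\theta^2,CR^2\theta^2]$. Hence there are at most $2CR^2/c_1$ such times.

Now suppose $r_t>R\theta$. By (16), one of the following two cases holds. For large $R$, the error in (6) is an arbitrarily small multiple of $r_t^2$. Below, $\alpha>0$ depends only on $c_1$.

*Case 1: $H_t\ge c_1r_t^2/2$.* Then $|z_t|^2-|z_{t+1}|^2\ge c_1r_t^2/2$. Hence $\rho_t\le1-2\alpha$ and $\varepsilon_t\le C/R$. Apply (8) backwards, using $\varepsilon_{t'}=\rho_{t'}\varepsilon_{t'+1}$. For large $R$, induction gives, for all $t'<t$,
$$
\rho_{t'}\le1-2\alpha+C_0\sum_{t'<k\le t}\varepsilon_k\le1-\alpha,
\qquad
\varepsilon_{t'}\le(1-\alpha)^{t-t'}\varepsilon_t .
$$
Thus $[0,t]$ is far. By Lemma 2, $t$ lies in one of the first $K_1+1$ rounds.

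*Case 2: $H_{t+1}\le-c_1r_t^2/2$.* Then $|z_{t+2}|^2-|z_{t+1}|^2\ge c_1r_t^2/2$, so $\varepsilon_{t+2}\le C/R$. By (5), $z_{t+1}\ne0$, and $\rho_{t+1}\ge1+2\alpha$. Apply (8) forwards. For large $R$, induction gives, for all $t'\ge t+2$,
$$
\rho_{t'}\ge1+2\alpha-C_0\sum_{t+2\le k\le t'}\varepsilon_k\ge1+\alpha,
\qquad
\varepsilon_{t'+1}\le\frac{\varepsilon_{t'}}{1+\alpha}.
$$
Thus $[t+2,\infty)$ is far. By Lemma 2, $t$ lies in one of the last $K_1+2$ of the rounds $J_1,\dots,J_K$.

Altogether,
$$
\lfloor K/K_0\rfloor\le 2CR^2/c_1+2K_1+3 .
$$
This bounds the number of rounds and completes the induction on $m$. ∎

*Proof of Corollary 1.* The sequence $\pi_1,\dots,\pi_T$ is determined by $\pi_1$, $\pi_2$, and the times and new patterns of at most $N$ switches. There are therefore $O(T^N)$ such sequences. Once a sequence is fixed, all $u_t$ and $x_t$ with $t\le T$ are affine in $(x_0,b)$. Requiring each $u_{t,i}$ to lie in its prescribed piece imposes at most $2nT$ affine inequalities. ∎

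## B Proofs for Section 4: affine regimes and halting

**Proof traceability.** This appendix proves Theorems 2–4. Corollary 2 follows from Theorem 2 and the undecidability of the halting problem.

### B.1 Sign stabilization

Fix two patterns, with nonnegative diagonal slope matrices $D$ and $D'$. Their *continuation* from a state $y_0$ applies their affine maps alternately, whether or not the patterns remain correct. Its two-step map is
$$
y_{k+1}=Sy_k+g,\qquad S=D'WDW .
$$

**Lemma 4.** For every affine function $\varphi$ and all $k\ge2$,
$$
\varphi(y_k)=\alpha k+\sum_{\lambda\in\Lambda}c_\lambda(y_0)\lambda^k.\tag{17}
$$
Here $\Lambda\subset(0,\infty)$ is finite, the functions $c_\lambda$ are affine, and $\alpha$ and $\Lambda$ do not depend on $y_0$. The sign of $\varphi(y_k)$ is eventually constant. For rational data, all coefficients are computable real algebraic numbers, and an index after which the sign is constant can be computed.

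*Proof.* Put $Y=WDW\succeq0$ and $B=(D')^{1/2}$. Then
$$
S^k=B(BYB)^{k-1}BY .
$$
Diagonalize $BYB\succeq0$ and sum the geometric series in $y_k=S^ky_0+\sum_{j<k}S^jg$. This gives (17), with the constant term assigned to $\lambda=1$.

Either all terms in (17) vanish, or one nonzero term eventually exceeds the sum of the absolute values of the others. For rational data, exact algebraic arithmetic identifies that term. Its ratios to the other terms have the form $C\beta^k$, $C\beta^k/k$, $Ck$ or $Ck\beta^k$, with $\beta>1$. A sufficient index is therefore computable. ∎

### B.2 Proof of Theorem 2

Simulate the network exactly, and answer yes if it halts. At each time $t$, form the continuation of $\pi_{t+1},\pi_{t+2}$ from $x_t$.

These patterns repeat forever precisely when finitely many sequences of the form (17) always satisfy their prescribed sign conditions. Lemma 4 makes this decidable. By Theorem 1, the test eventually succeeds.

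From then on, the continuation is the true trajectory. Apply Lemma 4 to the affine functions defining the halting set, at both parities. This reduces the halting question to finitely many further steps. ∎

### B.3 Proof of Theorem 3

From time one, the states lie in a fixed bounded set. Each update multiplies a common denominator by at most a fixed integer. Thus $x_t$ has a common denominator of size $2^{O(q+t)}$.

Consider (17) with $y_0=x_t$ and $t\ge1$, for any pattern inequality or halting inequality. Only finitely many functions $c_\lambda$ and numbers $\alpha$ occur. We claim that
$$
c_\lambda(x_t)=0\qquad\text{or}\qquad 2^{-O(q+t)}\le|c_\lambda(x_t)|\le O(1).
$$
The upper bound follows from boundedness of the state. For the lower bound, clear denominators. This produces an algebraic integer in a fixed number field, with conjugates of size at most $2^{O(q+t)}$. If it is nonzero, its norm has absolute value at least one, which proves the claim.

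Suppose some $\lambda>1$ has a nonzero coefficient. Then the largest such term dominates after $O(q+t)$ steps. Otherwise, if $\alpha\ne0$, the term $\alpha k$ dominates after $O(1)$ steps. In the remaining case, either (17) vanishes or the largest base with a nonzero coefficient dominates after $O(q+t)$ steps.

Consequently, if the continuation from $x_t$ ever violates its patterns, it does so within $O(q+t)$ steps. Applying this after each of at most $N$ switches places the last switch at time $O(q)$. After another $O(q)$ steps, membership in the halting set has period two.

Direct simulation takes $O(q)$ steps. Each uses a fixed number of additions, comparisons and multiplications by constants on $O(q)$-bit integers. The total cost is $O(q^2)$. ∎

### B.4 Proof of Theorem 4

Let $\delta$ range over $[0,1]$. Its *itinerary* records, at every time, the pattern and the signs of the affine functions defining the halting sets. By Theorem 1 and Lemma 4, every itinerary eventually has period two. There are therefore only countably many itineraries.

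Suppose two values of $\delta$ have the same itinerary. By induction on time, any convex combination of them generates the corresponding convex combination of trajectories, with the same patterns and signs. Each itinerary thus occurs on an interval.

The codes of infinite binary words form an uncountable set. One of them consequently lies in the interior of such an interval. If $w_0$ is a sufficiently long prefix of that word, then all codes of words beginning with $w_0$ lie in the same interval. In particular, $w_00$ and $w_01$ have the same itinerary and opposite parities. ∎

## C Proofs for Section 5: VC dimension

**Proof traceability.** This appendix proves the three parts of Theorem 5.

**Part 1.** We use the following theorem of Goldberg and Jerrum [15]. Suppose a class with $p$ real parameters is defined by a Boolean formula in $k$ polynomial equations or inequalities, of degree at most $D$ in the parameters and the input. Then its VC dimension is at most $2p\log_2(8eDk)$.

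Here $p=2n(d+1)+n+1$. By Corollary 1, the label is a disjunction over $O(T^N)$ regions. Each region contributes at most $2nT$ membership inequalities and one readout inequality, all of degree at most three. Thus $k=O(T^{N+1})$, and the VC dimension is $O(d\log T)$.

**A fact about the tent map.** Let $\tau(y)=\min(2y,2-2y)$ on $[0,1]$. Each open half of $(0,1)$ maps onto $(0,1)$. Hence every finite sequence of sides of $1/2$ occurs along some orbit. Also,
$$
\tau\big(2\operatorname{dist}(a,\mathbb Z)\big)=2\operatorname{dist}(2a,\mathbb Z).
$$
As $a$ ranges over $(0,1/2)$, the bits
$$
\mathbf 1\big[\operatorname{dist}(2^ia,\mathbb Z)>1/4\big],\qquad 0\le i<k,\tag{18}
$$
therefore take all $2^k$ possible values.

**Part 2.** Take $W=I_2$, $b=0$ and
$$
\sigma_1(u)=u+1+\min(1,\max(0,2u)),\qquad\sigma_2(u)=u.
$$
Start from $x_0=(a,a)$ with $-(T-1)<a\le0$. Write $a=f-r$, where $0<f\le1$ and $r$ is an integer in $[1,T-1]$. The first neuron reaches $f$ after $r$ steps, so
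$$
x_{T,1}=f+1+\min(1,2f)+2(T-r-1).
$$
It follows that
$$
x_{T,1}-2x_{T,2}-(2T-1)=\min(f,1-f)=\operatorname{dist}(a,\mathbb Z).
$$
Put $a=-\langle w,\xi\rangle$ with $w\in(0,1/2)^d$. By (18), thresholding this output at $1/4$ shatters the points $2^ie_j$ with $0\le i<\lfloor\log_2T\rfloor$ and $1\le j\le d$.

**Part 3.** Take two ReLU neurons with
$$
W=\begin{pmatrix}2&-4\\2&-4\end{pmatrix},\qquad b=(0,-1/2),\qquad x_0=(a/2,0),\quad a\in[0,1].
$$
Then $y_t=2x_{t,1}-4x_{t,2}$ satisfies $y_0=a$ and $y_{t+1}=\tau(y_t)$. Hence
$$
y_T=2\operatorname{dist}(2^{T-1}a,\mathbb Z).
$$
Put $a=\langle w,\xi\rangle$ with $w\in(0,1/2)^d$. By (18), thresholding $y_T$ at $1/2$ shatters the $dT$ points $2^{-i}e_j$ with $0\le i<T$ and $1\le j\le d$. ∎
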